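# Deconvolution of gamma-type densities with small unknown errors: when is a noise sample needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown error distribution is usually learned from a separate sample of pure noise. We ask when the contaminated sample can do this job itself. The signal is nonnegative, with a polynomial tail bound. Its density is $x^{\alpha-1}$ times a function of smoothness $s>1$ that is positive at the origin, where $\alpha\in[1,a]$ is unknown. The error is arbitrary apart from the bound $\mathbb E|U|^p\le\sigma^p$, with $p>\max\{2,s\}\max\{1,a-1\}$.

For $n$ contaminated observations, $m\ge0$ noise observations and $\sigma\le1/\log n$, we find the exact order of the minimax $L^1$ risk. This order is free of $m$ if and only if $a\le3+1/s$ and $p\ge s^2$. In that case the error-free rate is attained with no noise data for all $\sigma\le n^{-1/(2s+1)}$, although the model is not identified. For signals with a jump at the origin and ordinary smooth errors with enough moments, the known-error deconvolution rate is attained without noise data over a further polynomial range of $\sigma$. We also give closed-form estimators of the error cumulants from the contaminated sample.

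**Keywords:** deconvolution; unknown error; error magnitude; minimax rate; Laplace transform

## 1. Introduction

Nonnegative quantities such as gene intensities, concentrations and durations are seldom measured exactly. In the additive model one records

$$W_j=X_j+U_j,\qquad 1\le j\le n,\tag{1}$$

where the $X_j$ have density $f$, the $U_j$ have law $\mu$, and all variables are independent. The object of interest is $f$.

For known $\mu$, the standard tool is the deconvolution kernel estimator (Stefanski and Carroll 1990; Fan 1991). For unknown $\mu$, one usually collects an independent noise sample $U_1',\dots,U_m'$ from $\mu$ (Neumann 1997; Johannes 2009; Comte and Lacour 2011).

Wang and Ye (2012) combined this design with the asymptotics of Fan (1992) and Delaigle (2008), in which the error magnitude $\sigma$ shrinks with the sample size. For densities of smoothness $s$ and small enough $\sigma$, their ridge estimator has root mean integrated squared error of order $\min\{n,m\}^{-s/(2s+1)}$. This is the error-free rate when $m$ is comparable to $n$. Their application, however, has $n=46120$ and $m=1655$. It is natural to ask how many noise observations a given error magnitude really requires.

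Existing methods that use no auxiliary data identify the model by restricting the error. The error may be known up to scale (Butucea and Matias 2005), have a characteristic function known near the origin (Meister 2007), or be symmetric (Delaigle and Hall 2016; Florens et al. 2020). For multivariate signals it may have independent components (Gassiat et al. 2022).

The work closest to ours is that of Hall and Simar (2002). They estimated a sharp boundary under a small unknown error. Using shape conditions on the error, they reduced its effect from order $\sigma$ to order $\sigma^2$ and beyond. The principle that a sharp feature reveals the blur is also familiar in imaging; see Hall and Qiu (2007). Corrections for small errors with *known* moments were developed by Chesher (1991) and Carroll and Hall (2004).

We impose no shape condition on the error and rely on a separation of scales. Suppose, for illustration, that $X$ is gamma with shape $\alpha$ and that $U$ is light-tailed with cumulants $\kappa_k$. For $1\ll\lambda\ll1/\sigma$,

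$$\log\mathbb Ee^{-\lambda W}=\Big\{-\alpha\log\lambda-\frac{\alpha}{\lambda}+\frac{\alpha}{2\lambda^2}-\cdots\Big\}+\Big\{-\kappa_1\lambda+\frac{\kappa_2\lambda^2}{2}-\cdots\Big\}.\tag{2}$$

The logarithm and the negative powers belong to the signal, and the positive powers belong to the error. This separation survives approximately for nonparametric signals and heavy-tailed errors. We determine how accurate it is, and how a noise sample improves it.

Section 2 defines the estimator and states the minimax results. Section 3 turns (2) into an explicit extrapolation method. Examples are given in Section 4 and proofs in Section 5.

## 2. The estimator and its asymptotic properties

Fix $s>1$, $a\ge1$ and $B>1$, and put $r=\lceil s\rceil-1$. For a function on $[0,\infty)$, let

$$\|\theta\|_s=\sum_{j=0}^r\sup|\theta^{(j)}|+\sup_{x\ne y}\frac{|\theta^{(r)}(x)-\theta^{(r)}(y)|}{|x-y|^{s-r}}.$$

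The following two conditions hold throughout.

**(A)** $f$ belongs to the class $\mathcal F$ of densities on $(0,\infty)$ of the form

$$f(x)=x^{\alpha-1}(1+x)^{-\alpha-2}\theta(x),\qquad \alpha\in[1,a],\quad\|\theta\|_s\le B,\quad\theta(0)\ge1/B.$$

**(B)** $\mu$ belongs to $\mathcal M_\sigma=\{\mu:\sigma(\mu)\le\sigma\}$, where $\sigma(\mu)=(\int|v|^pd\mu)^{1/p}$, $0<\sigma\le1$ and

$$p>\max\{2,s\}\cdot\max\{1,a-1\}.$$

The factor $(1+x)^{-\alpha-2}$ only imposes a tail bound. For suitable $B$, the class contains any gamma density with shape in $[1,a]$, and any finite normal mixture truncated to the half-line. The lower endpoint $0$ is known, but the edge exponent $\alpha=\alpha(f)$ is not. The error may be skewed, uncentred or discrete, and its characteristic function may vanish.

We use the $L^1$ loss and write

$$\mathcal R(n,m,\sigma)=\inf_{\hat f}\sup_{f\in\mathcal F,\ \mu\in\mathcal M_\sigma}\mathbb E\|\hat f-f\|_1 .$$

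Constants $c,C$, and those implied by $\asymp$ and $\gtrsim$, never depend on $n,m,\sigma,f$ or $\mu$. Three length scales occur. Two are $h_n=n^{-1/(2s+1)}$ and $\ell_n=n^{-1/(2s+a)}$. The third, $\ell_{m,\sigma}$, is the positive root of

$$\ell^{p+s}+m\ell^{p+2s}=\sigma^p.\tag{3}$$

Thus $\ell_{m,\sigma}\asymp\min\{\sigma^{p/(p+s)},(\sigma^p/m)^{1/(p+2s)}\}$.

Fix an integer $N\ge\max\{p,s^2\}$ and put $I=N+2r+1$. Let $K$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,N$. Write $K_h=h^{-1}K(\cdot/h)$.

Under (B) the Laplace transform of $W$ need not exist, so we truncate it. Take a smooth $\psi\ge0$ with $\psi(y)=e^{-y}$ for $y\ge-1$ and $\psi(y)=0$ for $y\le-2$, and set

$$\hat\Lambda(\lambda)=\frac1n\sum_{j=1}^n\psi(\lambda W_j),\qquad\Lambda_{g,\nu}(\lambda)=\int\psi(\lambda x)(g*\nu)(x)\,dx.$$

Let $P_n$ be the empirical measure of the $W_j$. Let $F_\nu$ be the distribution function of $\nu$, and $\hat F_m$ the empirical distribution function of the noise sample.

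A *level* is a number $\rho=2^{-j}$ between $\max\{h_n^s,\ell_n^{s+1}\}$ and $1$. To it we attach

$$\ell=\rho^{1/(s+1)},\qquad\lambda_i=2^{-i}/\ell,\quad 0\le i\le I.$$

A pair $(g,\nu)$, with $g\in\mathcal F$ and $\sigma(\nu)<\infty$, *passes* at level $\rho$ if the following three tests hold.

- **(T1)** $\sigma(\nu)^s<\rho$ and $\|K_{h_n}*(P_n-g*\nu)\|_1<\rho$.
- **(T2)** $|\hat\Lambda(\lambda_i)-\Lambda_{g,\nu}(\lambda_i)|<\ell^s\Lambda_{g,\nu}(\lambda_i)$ for $0\le i\le I$.
- **(T3)** If $m\ell^s\le1$, then $\sigma(\nu)^p<3\ell^{p+s}$. If $m\ell^s>1$, then $\int(F_\nu-\hat F_m)^2|v|^{p-1}dv<\ell^{p+2s}$.

The *score* of a pair is the smallest level such that the pair passes there and at every higher level. The score is $2$ if there is no such level. Our estimator $\hat f$ is the first component of a pair of minimal score.

The tests are open conditions for the $L^1$ and $p$-Wasserstein metrics. The pair can therefore be chosen measurably from a countable dense family. The choice of level, in the spirit of Lepski (1990), replaces bandwidth selection. It uses neither $\sigma$ nor $\alpha$.

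**Theorem 2.1.** *Under (A) and (B), for all $n\ge1$ and $m\ge0$,*

$$\mathbb E\|\hat f-f\|_1\le C\Big\{n^{-\frac s{2s+1}}+\sigma^s+\ell_{m,\sigma}^{s+1}+n^{-\frac{s+1}{2s+a}}\Big\}.$$

**Theorem 2.2.** *There is $B_0=B_0(s,a)$ such that, under (A) and (B) with $B\ge B_0$, for all $n\ge3$, $m\ge0$ and $\sigma\le1/\log n$,*

$$\mathcal R(n,m,\sigma)\asymp n^{-\frac s{2s+1}}+\sigma^s+\ell_{m,\sigma}^{s+1}+\min\Big\{\frac\sigma{\sqrt{m+1}},\ n^{-\frac{s+1}{2s+a}}\Big\}.\tag{4}$$

The first two terms of (4) remain when the error law is revealed to the statistician. The third measures the confusion between a rare large error and a smooth change of the signal near its edge. The fourth is the cost of finding the location of the error, either from the noise sample or from the edge.

**Corollary 2.3.** *Assume the conditions of Theorem 2.2.*

*(i) If $a\le3+1/s$ and $p\ge s^2$, then $\mathcal R(n,m,\sigma)\asymp n^{-s/(2s+1)}+\sigma^s$ for every $m\ge0$. The estimator $\hat f$ attains this order with no noise sample.*

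*(ii) If $a\le3+1/s$ and $p<s^2$, then $\hat f$ still attains the order (4). At $\sigma=n^{-1/(2s+1)}$, the error-free rate $n^{-s/(2s+1)}$ is attainable if and only if*

$$m\gtrsim n^{\frac{2s^2-p}{(s+1)(2s+1)}}.$$

*(iii) If $a>3+1/s$, then at $\sigma=n^{-1/(2s+1)}$ the error-free rate is attainable if and only if $m\gtrsim n^{(2s-2)/(2s+1)}$.*

The transition is discontinuous. As $p$ increases to $s^2$, the exponent in (ii) stays away from zero. At $p=s^2$ the required noise sample size drops to $0$.

For ordinary smooth errors, a known error law allows one to resolve details finer than $\sigma$ and so to improve on $\sigma^s$. Part of this gain is also available without noise data. We express ordinary smoothness of order $\beta>0$ through the deconvolution kernel.

**(C)** With $Z=U/\sigma$, for each $b\in(0,1]$ there is a function $L_b$ with $\mathbb EL_b(\cdot-Z)=K_b$ and $\int(1+|x|)^p|L_b(x)|dx\le B_1b^{-\beta}$.

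For a gamma law of integer shape $\beta$ and scale $c$, take $L_b=(1+c\,d/dx)^\beta K_b$. For a Laplace law of scale $c$, take $\beta=2$ and $L_b=K_b-c^2K_b''$. The statistician does not know $L_b$.

Let $\bar f_h$ be the first component of a pair in $\mathcal F\times\mathcal M_\sigma$ that minimizes $\|K_h*(P_n-g*\nu)\|_1$ to within $(nh)^{-1/2}$.

**Theorem 2.4.** *Assume (A), (B) and (C), with $a=1$, $m=0$ and $\sigma=n^{-\gamma}$ for a fixed $\gamma\in(0,1/(2s+1)]$. Put*

$$h=\Big(\frac{\sigma^{2\beta}}n\Big)^{\frac1{2s+2\beta+1}},\qquad\gamma_*=\frac s{(s+1)(2s+1)+2\beta}.$$

*(i) If $\gamma>\gamma_*$ and $p$ exceeds a constant $p_0(s,\beta,\gamma)$, then $\mathbb E\|\bar f_h-f\|_1\le Ch^s$.*

*(ii) Suppose that $\gamma<\gamma_*$, that $\beta$ is an integer, and that $B$ and $B_1$ are large enough. Then every estimator has maximal risk at least $c\sigma^{s+1}$, and $\sigma^{s+1}/h^s\to\infty$.*

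The rate $h^s$ is the one familiar from known-error deconvolution (Delaigle 2008). Wang and Ye (2012, Theorem 2.1(ii)) obtain it, in $L^2$ and for densities smooth on the whole line, when $m\ge n$.

## 3. An extrapolation method for the error cumulants

The estimators above involve an infinite-dimensional search, and we make no claim about their computational cost. The calibration step alone has a closed form. Let $J=\lceil p\rceil-1$, and let $\kappa_1,\dots,\kappa_J$ be the cumulants of $U$.

**Algorithm 1.**

1. Given $\ell$, compute $\hat\Lambda(\lambda_i)$ at $\lambda_i=2^{-i}/\ell$ for $0\le i\le J+r+1$.
2. Solve the square linear system
$$\log\hat\Lambda(\lambda_i)=A_0+A'i+\sum_{j=1}^rA_j2^{ij}+\sum_{k=1}^J\hat\kappa_k\frac{(-\lambda_i)^k}{k!}.$$
If some $\hat\Lambda(\lambda_i)$ vanishes, set all $\hat\kappa_k=0$.
3. Let $\hat b_k$ be the coefficient of $t^k$ in $\exp(-\sum_{j\le J}\hat\kappa_jt^j/j!)$. For a smooth function $\eta$, put
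$$\hat T(\eta)=\frac1n\sum_{j=1}^n\sum_{k=0}^J\hat b_k\,\eta^{(k)}(W_j).$$

**Theorem 3.1.** *Assume (A) and (B), with $m=0$, $n\to\infty$ and $\sigma\to0$. Take $\ell=\max\{\ell_n,\sigma^{p/(p+s)}\}$. The bounds below are uniform over $\mathcal F\times\mathcal M_\sigma$.*

*(i) $\hat\kappa_k-\kappa_k=O_P(\ell^{s+k})$ for $1\le k\le J$.*

*(ii) If $\eta$ has bounded derivatives of orders $1,\dots,J+1$ on $\mathbb R$, then*

$$\hat T(\eta)-\frac1n\sum_{j=1}^n\eta(X_j)=O_P\big(\ell^{s+1}+\sigma n^{-1/2}\big).$$

*This is $o_P(n^{-1/2})$ when $a<2$ and $\sigma=o\big(n^{-(p+s)/\{2p(s+1)\}}\big)$.*

*(iii) Let $B\ge B_0$. There are two pairs in $\mathcal F\times\mathcal M_\sigma$ with the same law of $W$ whose $k$th error cumulants differ by at least $c\sigma^{p(s+k)/(p+s)}$, for $1\le k\le J$. The condition on $\sigma$ in (ii) is necessary for any statistic to equal $n^{-1}\sum X_j+o_P(n^{-1/2})$ uniformly.*

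Under the last conditions in (ii), smooth averages of the signal have the same limit law as if the $X_j$ had been observed.

## 4. Examples

### 4.1. Twice differentiable signals

Take $s=2$ and $\sigma=n^{-1/5}$. The error-free rate is $n^{-2/5}$, whereas ignoring an uncentred error can cost $n^{-1/5}$. Theorem 2.2 gives the following orders.

| Edge exponent | Error moments | Minimax risk for $m=0$ | $m$ needed for the rate $n^{-2/5}$ |
|---|---|---|---|
| $a\le2$ | $p\ge4$ | $n^{-2/5}$ | $0$ |
| $a\le2$ | $p=3$ | $n^{-9/25}$ | $n^{1/3}$ |
| $a=4$ | $p>6$ | $n^{-3/8}$ | $n^{2/5}$ |

The first row covers exponential and Gamma$(2,1)$ signals, with any error shape that has a finite fourth moment.

### 4.2. Background correction

In their BeadArray study, Wang and Ye (2012) found a gamma-like signal and skewed, long-tailed noise, contrary to the normal–exponential model. Conditions (A) and (B) allow both features.

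Our results suggest that negative controls matter most when the noise has heavy tails or the signal rises slowly from zero. Note that $\sigma$ includes the mean of the error, so a rough background level must be subtracted first. We have not examined whether the small-error regime describes those data.

## 5. Proofs

Write $\|u\|_{>t}=\int_t^\infty|u|$ and $q=\max\{a-2,0\}$. Let $\partial f$ be the distributional derivative of $f$ on $\mathbb R$. For $u$ integrable and supported in $[0,\infty)$, put

$$\mathcal L_u(\lambda)=\int e^{-\lambda x}u(x)dx,\qquad\Psi_u(v)=\int\psi(\lambda(x+v))u(x)dx.$$

If $\lambda\le1/\ell$, then

$$\Psi_u(v)=\mathcal L_u(\lambda)e^{-\lambda v}\quad\text{for }v\ge-\ell.\tag{5}$$

**Lemma 5.1.** *Let $f\in\mathcal F$ have exponent $\alpha$, and let $0<\ell\le1$ and $2^{-I}\le\lambda\ell\le1$.*

*(i) There is $P_f(x)=\sum_{j=0}^rc_j(f)x^{\alpha+j-1}/\Gamma(\alpha+j)$, with $c_0(f)\ge c$ and $|c_j(f)|\le C$, such that $|f-P_f|\le Cx^{\alpha-1+s}$ for $x>0$. Moreover,*

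$$\mathcal L_f(\lambda)=\sum_{j=0}^rc_j(f)\lambda^{-\alpha-j}+O(\ell^{\alpha+s}),\qquad\mathcal L_f(\lambda)\asymp\ell^\alpha.$$

*(ii) The measure $\partial f$ has total variation at most $C$, and*

$$\Psi_f(v)\le C\ell^\alpha(1+|v|/\ell)^{a-1},\qquad|\Psi_f'(v)|\le C\ell^{\alpha-1}(1+|v|/\ell)^q.$$

*(iii) We can write $f=S+R$, where $\|S^{(j)}\|_{>\ell/2}\le C\ell^{1-j}$ for $1\le j\le N+1$. The function $R$ satisfies $\|R^{(j)}\|_1\le C$ for $j\le r$, and $\|R^{(r)}(\cdot-v)-R^{(r)}\|_1\le C|v|^{s-r}$.*

*(iv) If $Q=K_h*K_{h'}$ with $h'\le h\le\ell/8$, then $\|f-Q*f\|_{>\ell}\le C(h^s+h^N\ell^{1-N})$.*

*Proof.* (i) Expand $(1+x)^{-\alpha-2}\theta(x)$ to order $r$ at zero and integrate. The two-sided bound holds because $f\le Cx^{\alpha-1}$ everywhere, and $f\ge cx^{\alpha-1}$ on a fixed interval $(0,c)$.

(ii) We have $|\partial f|([0,\ell])\le C\ell^{\alpha-1}$, including the jump when $\alpha=1$. Also $|f'(x)|\le Cx^{\alpha-2}$ for $x>0$, and $|f'(x)|\le Cx^{-3}$ for $x\ge1$. This bounds the total variation. It also gives

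$$f(x)\le C\ell^{\alpha-1}(1+x/\ell)^{a-1}\quad(x>0),\qquad|f'(x)|\le C\ell^{\alpha-2}(1+x/\ell)^q\quad(x>\ell).$$

Now use $\psi(y)\le Ce^{-|y|}$, the inequality $1+x/\ell\le(1+|v|/\ell)(1+|x+v|/\ell)$, and the identity $\Psi_f'(v)=-\int\psi(\lambda(x+v))\,\partial f(dx)$.

(iii) Let $S$ be $P_f$ times a smooth cutoff that equals $1$ on $(0,1]$ and $0$ on $[2,\infty)$. For $j\ge2$ we have $|S^{(j)}|\le Cx^{-j}$. For $j=1$, use the bounded variation of $S$.

On $(0,1]$ we have $R=x^{\alpha-1}e(x)$, where $|e^{(j)}|\le Cx^{s-j}$ for $j\le r$ and $e^{(r)}$ is $(s-r)$-Hölder. Leibniz's rule gives $|R^{(j)}|\le Cx^{s-j}$. Hence $R$, extended by zero, is $r$ times continuously differentiable. It also follows that $|R^{(r)}(y)-R^{(r)}(x)|\le C(y-x)^{s-r}$ when $y\ge2x$.

For $x<y<2x$, Leibniz's rule bounds this increment by $C(y-x)^{s-r}+Cx^{s-r-1}(y-x)$, which gives the same estimate. For $x\ge1/2$, the Hölder norm of $R$ on $[x,x+2]$ is $O(x^{-3})$. Integration proves the claims about $R$.

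(iv) The kernel $Q$ is supported in $[-2h,2h]$ and has vanishing moments of orders $1,\dots,N$. Apply Taylor's formula with integral remainder to $R$ and $S$ separately, and use (iii). ∎

The next lemma says that a difference of two signals cannot hide at the edge.

**Lemma 5.2.** *For $f,g\in\mathcal F$ and $\ell\le1$,*

$$\int_0^{2\ell}|f-g|\le C\int_\ell^{2\ell}|f-g|+C\ell^{s+1}.$$

*Proof.* By Lemma 5.1(i), it suffices to prove $\int_0^{2\ell}|P|\le C\int_\ell^{2\ell}|P|$ for $P=P_f-P_g$. Put $z(t)=xP(x)$ at $x=2\ell e^{-t}$. Then $\prod_{i=1}^d(d/dt+\gamma_i)z=0$, with $d=2r+2$ and $\gamma_i\in[1,a+r]$. Let $z_0$ be the vector of initial values of $z,\dots,z^{(d-1)}$.

If $y=z'+\gamma_1z$, then $\int_0^\infty|z|\le|z(0)|+\int_0^\infty|y|$, and $y$ solves an equation of order $d-1$. Induction gives $\int_0^\infty|z|\le C|z_0|$.

On the other hand, $\int_0^{\log2}|z|$ is a continuous positive function of $(\gamma_1,\dots,\gamma_d,z_0)$ on the compact set $[1,a+r]^d\times\{|z_0|=1\}$. It is therefore at least $c|z_0|$. ∎

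The main step is the following deterministic stability bound.

**Proposition 5.3.** *Let $h_n^s\le\rho\le1$, and let $(f,\mu)$ and $(g,\nu)$ both satisfy (T1) at $\rho$. Put $G=F_\nu-F_\mu$. Suppose either that $\|G\|_1\le2\rho$, or that both pairs also satisfy (T2) and (T3). Then $\|f-g\|_1\le C\rho$.*

*Proof.* Since $\|f-g\|_1\le2$, we may take $\rho$ smaller than any fixed constant. By symmetry, assume

$$\alpha:=\alpha(g)\le\alpha(f)=:\alpha'.$$

Put $u=f-g$, $\Delta=f*\mu-g*\nu$ and $\tau=\rho^{1/s}=\ell^{1+1/s}$. By (T1), we have $\sigma(\mu),\sigma(\nu)\le\tau$ and $\|K_{h_n}*\Delta\|_1\le2\rho$. Note also that

$$u*\mu=\Delta+\partial g*G,\qquad|G(v)|\le\max\big\{\mu(|\cdot|\ge|v|),\ \nu(|\cdot|\ge|v|)\big\}.\tag{6}$$

*Step 1: reduction to the error laws.* Let $h=C_0\tau$ with $C_0\ge1$, and let $Q=K_h*K_{h_n}$. For small $\rho$ we have $h_n\le h\le\ell/8$. By (6),

$$u=(u-Q*u)+(Q-Q*\mu)*u+Q*\Delta+Q*\partial g*G.$$

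Since $N\ge s^2$, Lemma 5.1(iv) gives $\|u-Q*u\|_{>\ell}\le CC_0^N\rho$. Further,

$$\|Q-Q*\mu\|_1\le\tau\|Q'\|_1\le C/C_0,\qquad\|Q*\Delta\|_1\le C\rho.$$

Lemma 5.2 gives $\|u\|_1\le C\|u\|_{>\ell}+C\rho$. Fix $C_0$ so large that the second term of the decomposition can be absorbed. Then

$$\|u\|_1\le C\rho+C\|Q*\partial g*G\|_{>\ell}.\tag{7}$$

If $\|G\|_1\le2\rho$, we are done by Lemma 5.1(ii). Assume (T2) and (T3) from now on.

*Step 2: the tails.* Let $w(y)=|y|^N$ for $|y|\le1$ and $w(y)=|y|^q$ otherwise. We claim that

$$\int w(v/\ell)|G(v)|dv\le C\rho.\tag{8}$$

If $m\ell^s\le1$, then (6) and Markov's inequality give $|G(v)|\le3\ell^{p+s}|v|^{-p}$. The integral is then at most $3\ell^{s+1}\int w(y)|y|^{-p}dy$.

If $m\ell^s>1$, then $\int G^2|v|^{p-1}dv\le4\ell^{p+2s}$. By the Cauchy–Schwarz inequality, the integral is at most $2\ell^{s+1}(\int w(y)^2|y|^{1-p}dy)^{1/2}$.

Both integrals in $y$ converge, because $N\ge p>2q+2$. This proves (8).

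*Step 3: reduction to finitely many moments.* Let $G_0=G1_{\{|v|\le\ell/4\}}$ and $G_1=G-G_0$. Put

$$M_k=\int v^kG_0(v)dv,\qquad M=\max_{0\le k<N}\ell^{-k}|M_k|.$$

By (8), $\|G_1\|_1\le C\rho$. On $(\ell,\infty)$, the function $Q*\partial g*G_0$ involves $\partial g*G_0$ only on $(3\ell/4,\infty)$, and hence $g'$ only on $(\ell/2,\infty)$.

Write $g=S+R$ as in Lemma 5.1(iii). Expand $S'(x-v)$ in $v$ to order $N-1$, and $R'(x-v)$ to order $r-1$. This gives

$$\|S'*G_0\|_{>3\ell/4}\le CM+C\int|v/\ell|^N|G_0|,\qquad\|R'*G_0\|_1\le CM+C\int|v|^{s-1}|G|.$$

The first integral is $O(\rho)$ by (8). The second is $O(\tau^s)=O(\rho)$ by (6), since $p>s$. Thus (7) becomes

$$\|u\|_1\le C\rho+CM.\tag{9}$$

*Step 4: the edge determines the moments.* For $\lambda=\lambda_i$, integration by parts gives

$$\Lambda_{f,\mu}(\lambda)-\Lambda_{g,\nu}(\lambda)=\int\Psi_ud\mu+\int\Psi_g'G_0+\int\Psi_g'G_1.\tag{10}$$

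By Lemma 5.1(ii), both transforms on the left are $O(\ell^\alpha)$. Their difference is therefore $O(\ell^{\alpha+s})=O(\ell^{\alpha-1}\rho)$ by (T2). The last integral is also $O(\ell^{\alpha-1}\rho)$, by Lemma 5.1(ii) and (8).

In the first integral, split at $|v|=\ell$. Since $\tau/\ell=\ell^{1/s}$, identity (5) and Markov's inequality give

$$\int\Psi_ud\mu=\mathcal L_u(\lambda)\{1+O(\ell^{1/s})\}+O(\ell^{p/s}\|u\|_1).$$

For the second, (5), (8) and Taylor's formula give

$$\int\Psi_g'G_0=\mathcal L_g(\lambda)\sum_{k<N}\frac{(-\lambda)^{k+1}M_k}{k!}+O(\ell^{\alpha-1}\rho),$$

where $\mathcal L_g(\lambda)=c_0(g)\lambda^{-\alpha}\{1+O(\ell)\}$.

Define, for $0\le i\le I$,

$$x_i=\ell^{1-\alpha}\sum_{j=0}^r\big\{c_j(f)\lambda_i^{-\alpha'-j}-c_j(g)\lambda_i^{-\alpha-j}\big\},\qquad y_i=\sum_{k<N}e_kz_k^i,$$

with $z_k=2^{\alpha-k-1}$ and $e_k=(-1)^{k+1}c_0(g)\ell^{-k}M_k/k!$. By Lemma 5.1(i), $\ell^{1-\alpha}\mathcal L_u(\lambda_i)=x_i+O(\rho)$. Multiplying (10) by $\ell^{1-\alpha}$, we obtain in the maximum norm

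$$|x+y|\le C\rho+C\ell^{1-a+p/s}\|u\|_1+C\ell^{1/s}(|x|+|y|).\tag{11}$$

The sequences $x$ and $y$ cannot cancel. Indeed, $x$ is a combination of $d=2r+2$ geometric sequences with ratios in $[2^\alpha,2^{a+r}]$, whereas $z_k\le2^{\alpha-1}$. Let $\Pi(z)=\sum_{j=0}^d\varpi_jz^j$ be the monic polynomial whose roots are those $d$ ratios. Its coefficients are bounded, $|\Pi(z_k)|\ge1$, and

$$\sum_{j=0}^d\varpi_j(x+y)_{i+j}=\sum_{k<N}e_k\Pi(z_k)z_k^i,\qquad0\le i<N.$$

The Vandermonde matrix $(z_k^i)$ has an inverse bounded uniformly in $\alpha\in[1,a]$. Hence $\max_k|e_k|\le C|x+y|$, and so $M+|x|+|y|\le C|x+y|$.

For small $\ell$, the last term of (11) can now be absorbed, which leaves

$$M\le C\rho+C\ell^{1-a+p/s}\|u\|_1.$$

The exponent is positive by (B). Substituting in (9) and absorbing once more completes the proof. ∎

### Proof of Theorem 2.1

Let $\rho^*$ be the score of the true pair. If $\rho^*\le1$, both the true and the selected pair pass at level $\rho^*$. Proposition 5.3 then gives $\|\hat f-f\|_1\le C\rho^*$. The same bound is trivial if $\rho^*=2$.

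Let $\rho_1$ be the expression in braces in the theorem. By the definition of the score,

$$\rho^*\le2\rho_1+2\sum_{\text{levels }\rho\ge\rho_1}\rho\,1\{(f,\mu)\text{ fails at }\rho\}.\tag{12}$$

It suffices to bound each failure probability by $C(\rho_1/\rho)^{1+\epsilon}$ for a fixed $\epsilon>0$. We may assume $\rho\ge2^s\rho_1$, so that $\sigma^s<\rho$ and $\sigma\le\ell/2$.

For (T1), note that $\mathbb E|W|^{3/2}\le C$. For $h\le1$, the Minkowski and Cauchy–Schwarz inequalities give

$$\mathbb E\|K_h*(P_n-f*\mu)\|_1^2\le\frac Cn\int(1+|x|)^{3/2}(K_h^2*f*\mu)(x)dx\le\frac C{nh}.\tag{13}$$

Hence (T1) fails with probability at most $C(h_n^s/\rho)^2$.

For (T2), we have $\mu([-\ell,\ell])\ge3/4$. So (5) and Lemma 5.1(i) give $\Lambda_{f,\mu}(\lambda_i)\ge c\ell^a$. Since $\psi$ is bounded and nonnegative,

$$\mathbb E\Big(\frac{\hat\Lambda(\lambda_i)}{\Lambda_{f,\mu}(\lambda_i)}-1\Big)^2\le\frac C{n\ell^a}.\tag{14}$$

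Hence (T2) fails with probability at most $C(\ell_n/\ell)^{2s+a}\le C(\rho_1/\rho)^{(2s+a)/(s+1)}$.

For (T3), equation (3) and $\ell\ge\ell_{m,\sigma}$ give

$$\sigma^p\le(\ell_{m,\sigma}/\ell)^{p+s}\,\ell^{p+s}(1+m\ell^s).$$

If $m\ell^s\le1$, the test is passed. Otherwise, use $\mathbb E\int(F_\mu-\hat F_m)^2|v|^{p-1}dv\le\sigma^p/(pm)$. The failure probability is at most $C(\ell_{m,\sigma}/\ell)^{p+s}\le C(\rho_1/\rho)^{(p+s)/(s+1)}$.

All three exponents exceed one, so (12) yields $\mathbb E\rho^*\le C\rho_1$. ∎

### Proof of Theorem 2.2

*Upper bound.* In view of Theorem 2.1, it is enough to find a second estimator with risk $O(\rho_2)$, where $\rho_2=h_n^s+\sigma^s+\sigma/\sqrt{m+1}$.

Repeat the construction of $\hat f$ with all dyadic levels in $[h_n^s,1]$. Replace (T2) and (T3) by the test $\|F_\nu-\hat F_m\|_1<\rho$, where $\hat F_0$ is the distribution function of the point mass $\delta_0$. For $m=0$ we have $\|F_\mu-\hat F_0\|_1\le\sigma$. For $m\ge1$, since $p>2$,

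$$(\mathbb E\|F_\mu-\hat F_m\|_1^2)^{1/2}\le m^{-1/2}\int\min\{1,(\sigma/|v|)^{p/2}\}dv\le C\sigma/\sqrt m.$$

The true pair thus fails at a level $\rho\ge\rho_2$ with probability at most $C(\rho_2/\rho)^2$. The first case of Proposition 5.3 and the argument of (12) give the claim.

*Lower bound.* We treat the four terms of (4) separately. Let $f_0$ be the Gamma$(a,1)$ density. Choose $B_0$ so that every density $g$ with $\|g/f_0-1\|_s\le1/2$ lies in $\mathcal F$.

We use the two-point bound: if the data laws under $(f,\mu)$ and $(g,\nu)$ are within total variation $1/2$, then $\mathcal R\ge\|f-g\|_1/4$. Below, $c_1$ is a sufficiently small constant.

**(a) The term $n^{-s/(2s+1)}$.** Take $\mu=\delta_0$. Add to $f_0$ about $1/h_n$ disjoint smooth bumps in $[1,3]$, each with integral zero, width $h_n$, height $c_1h_n^s$ and an arbitrary sign. Changing one sign moves the density by order $h_n^{s+1}$ in $L^1$, and by $O(c_1^2/n)$ in squared Hellinger distance. Assouad's lemma (Tsybakov 2009, Section 2.7) gives $\mathcal R\gtrsim h_n^s$.

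**(b) The term $\sigma^s$.** Rescale the density proportional to $(\sin y/y)^{2N}$ to obtain $\mu$ with $\sigma(\mu)=\sigma$. Its characteristic function $\varphi_\mu$ vanishes outside $[-C/\sigma,C/\sigma]$.

Put $\omega=C'/\sigma$ and $k=\lfloor\omega/(16e)\rfloor$. Since $\sigma\le1/\log n$, we can fix $C'\ge2C$ so that $k\ge\log n$.

Let $\zeta_0$ be smooth, even, supported in $[-\frac12,\frac12]$ and equal to $1$ on $[-\frac14,\frac14]$. Following a standard construction, let $\zeta$ be its convolution with $k$ uniform laws on $[-\frac1{8k},\frac1{8k}]$. Then $\zeta=1$ on $[-\frac18,\frac18]$, and its derivatives are bounded uniformly in $k$. Set

$$u(x)=c_1\omega^{-s}\zeta(x-2)\sin\{\omega(x-2)\}.$$

Then $\int u=0$, $f_0+u\in\mathcal F$ and $\|u\|_1\gtrsim\sigma^s$.

At frequencies of modulus at least $\omega/2$, each uniform factor has Fourier transform of modulus at most $1/e$. Therefore the transform of $u$ satisfies $|\varphi_u|+|\varphi_u'|\le Cc_1\omega^{-s}e^{-k}$ on $[-\omega/2,\omega/2]$. By the Cauchy–Schwarz inequality and Plancherel's identity,

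$$\|u*\mu\|_1\le C\|\varphi_u\varphi_\mu\|_2+C\|(\varphi_u\varphi_\mu)'\|_2\le Cc_1e^{-k}\le1/n.$$

The two-point bound applies to $(f_0,\mu)$ and $(f_0+u,\mu)$.

**(c) The term $\ell_{m,\sigma}^{s+1}$.** Let $E_t$ be the exponential law with mean $t$, and put $\pi_{\varepsilon,t}=(1-\varepsilon)\delta_0+\varepsilon E_t$. For $t\le1/2$, let $g=f_0*\pi_{\varepsilon,t}$. A change of variables gives

$$\frac{g(x)}{f_0(x)}=1-\varepsilon+\frac\varepsilon{1-t}\,\Phi\Big(\frac{(1-t)x}t\Big),\qquad\Phi(y)=y\int_0^1(1-z)^{a-1}e^{-yz}dz.$$

All derivatives of $\Phi$ are bounded on $[0,\infty)$. So $g\in\mathcal F$ when $\varepsilon t^{-s}$ is small enough. Also,

$$\|g-f_0\|_1\ge|\mathcal L_g(1)-\mathcal L_{f_0}(1)|=2^{-a}\varepsilon t/(1+t).\tag{15}$$

For any $\nu$, the pairs $(g,\nu)$ and $(f_0,\mu)$ with $\mu=\pi_{\varepsilon,t}*\nu$ give the same law of $W$.

Now write $\ell=\ell_{m,\sigma}$. If $\ell<\sigma$, the term is covered by (b). Otherwise take

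$$t=\ell/2,\qquad\varepsilon=c_1\ell^s,\qquad\varepsilon'=c_1(\sigma/\ell)^p=c_1\ell^s(1+m\ell^s),\qquad\nu=\pi_{\varepsilon',2t}.$$

Since $\varepsilon\le\varepsilon'$, both $\sigma(\mu)$ and $\sigma(\nu)$ are at most $C\varepsilon'^{1/p}\ell\le\sigma$.

The density of $E_t*\nu$ is at most twice that of $E_{2t}$. Thus $d(E_t*\nu)/d\nu\le2/\varepsilon'$. As $\mu-\nu=\varepsilon(E_t*\nu-\nu)$, we get

$$m\chi^2(\mu,\nu)\le2m\varepsilon^2/\varepsilon'\le2c_1.$$

The two-point bound and (15) give $\mathcal R\gtrsim\ell^{s+1}$.

**(d) The last term.** For $a\le3$ it is covered by (a), so let $a>3$. Put $\ell=\ell_n$,

$$\delta=c_1\min\{\sigma/\sqrt{m+1},\ \ell^{s+1}\},\qquad\varepsilon=\delta/\ell\le c_1\ell^s.$$

Let $\xi$ be smooth and nondecreasing, with $\xi=0$ on $(-\infty,1]$ and $\xi=1$ on $[2,\infty)$. Let $g$ have distribution function $F_0(x-\delta\xi(x/\ell))$, where $F_0$ is that of $f_0$. With $y=x/\ell$,

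$$g(x)/f_0(x)=\{1-\varepsilon\xi(y)/y\}^{a-1}e^{\delta\xi(y)}\{1-\varepsilon\xi'(y)\}.$$

This is $1+O(\varepsilon)$, and its derivatives in $y$ are $O(\varepsilon)$. Hence $g\in\mathcal F$. Also $\|g-f_0\|_1\ge F_0(3)-F_0(3-\delta)\gtrsim\delta$.

The densities $g$ and $f_0(\cdot-\delta)$ agree outside $[0,2\ell]$. Comparing each with $f_0$ on that interval bounds their squared Hellinger distance by

$$C\varepsilon^2\ell^a+2\delta^2\int_0^{2\ell}\{(\sqrt{f_0})'\}^2\le C\varepsilon^2\ell^a\le Cc_1^2/n.$$

Pair $f_0$ with the error law $\mathcal N(\delta,c_2^2\sigma^2)$, and $g$ with $\mathcal N(0,c_2^2\sigma^2)$. Choose first $c_2$ and then $c_1$ small, so that both error laws lie in $\mathcal M_\sigma$.

Convolution does not increase the Hellinger distance, so the two laws of the contaminated sample are close. The Kullback–Leibler divergence between the two laws of the noise sample is at most $c_1^2/(2c_2^2)$. The two-point bound gives $\mathcal R\gtrsim\delta$. ∎

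### Proof of Corollary 2.3

We have $(s+1)/(2s+a)\ge s/(2s+1)$ exactly when $a\le3+1/s$. In that case the bound of Theorem 2.1 has the order (4). Likewise, $p(s+1)/(p+s)\ge s$ exactly when $p\ge s^2$. This proves (i).

Let $\sigma=h_n$. If $p<s^2$, then $\ell_{m,\sigma}^{s+1}=O(\sigma^s)$ is equivalent to $m\gtrsim\sigma^{-(2s^2-p)/(s+1)}$, which proves (ii).

If $a>3+1/s$, the last term of (4) is $O(\sigma^s)$ exactly when $m\gtrsim\sigma^{-(2s-2)}$. Since $p>2$, this implies the requirement in (ii), and (iii) follows. ∎

### Proof of Theorem 2.4

(i) Let $(g,\nu)$ be the selected pair, and define $u$, $\Delta$ and $G$ as in Proposition 5.3. Put $\rho=h^s$, $\ell=\rho^{1/(s+1)}$ and $Q=K_h*K_h$. We may take $n$ large.

Since $h\le\sigma$, condition (C) provides $L$ with $L*\mu=K_h$ and $\int(1+|x|/\sigma)^p|L|\le B_1(\sigma/h)^\beta$. By (6),

$$Q*u=E+g(0+)H+g'*H,\qquad E=L*K_h*\Delta,\quad H=L*K_h*G.\tag{16}$$

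Because $a=1$, we have $1/B\le g(0+)\le B$ and $\|g'\|_1+\|g'\|_\infty\le C$.

By (13) and the definition of $\bar f_h$, $\mathbb E\|E\|_1\le C(\sigma/h)^\beta(nh)^{-1/2}=C\rho$. By (6), $\int(1+|v|/\sigma)^{p-1}|G|\le C\sigma$. This weight is submultiplicative, so

$$\int_{|x|>\ell}|H|\le C(\sigma/h)^\beta\,\ell\,(\sigma/\ell)^p.$$

The condition $\gamma>\gamma_*$ says that $\sigma/\ell$ is a negative power of $n$. For large $p$, the last display is therefore $O(\rho)$.

Put $\Xi=\rho+\|E\|_1+\ell\|H\|_1$. Lemma 5.1(iv) gives $\|u-Q*u\|_{>\ell}\le C\rho$. Integrating the absolute value of (16) over $(\ell,2\ell)$ and applying Lemma 5.2, we get $\int_0^{2\ell}|u|\le C\Xi$.

Next solve (16) for $H$ and integrate over $(-\ell,\ell)$. On this interval $Q*u$ involves only the values of $u$ on $(0,2\ell)$. Together with the tail bound, this gives $\|H\|_1\le C\Xi$. As $\ell\to0$, it follows that $\|H\|_1\le C(\rho+\|E\|_1)$.

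Finally, integrating (16) over $(\ell,\infty)$ gives $\|u\|_1\le C(\rho+\|E\|_1)$. Take expectations.

(ii) Let $Z_0$ be gamma with shape $\beta$ and $\mathbb E|Z_0|^p\le2^{-p}$. For large $B_1$, it satisfies (C) with constant $B_1/2$. In construction (c), take $t=\sigma/2$ and $\varepsilon=c_1\sigma^s$, and let $\nu$ be the law of $\sigma Z_0$. Then $\mu,\nu\in\mathcal M_\sigma$.

Consider the convolution algebra of measures with weight $(1+|x|)^p$. By the Neumann series, $\pi_{\varepsilon,1/2}$ has an inverse of norm at most $2$ there. So $\mu$ also satisfies (C). The two pairs have the same data law, and (15) gives the bound $c\sigma^{s+1}$. For $\gamma<\gamma_*$, we have $\sigma^{s+1}/h^s=(\sigma/\ell)^{s+1}\to\infty$. ∎

### Proof of Theorem 3.1

(i) Let $\lambda=\lambda_i$. Use (5) for $|v|\le\ell$ and Lemma 5.1 for $|v|>\ell$. Since $J<p\le J+1$ and $a-1<p$,

$$\Big|\frac{\Psi_f(v)}{\mathcal L_f(\lambda)}-\sum_{k=0}^J\frac{(-\lambda v)^k}{k!}\Big|\le C|v/\ell|^p\quad\text{for all }v.$$

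Integrate against $\mu$ and take logarithms. We have $|\mathbb EU^k|\le\sigma^k$ and $(\sigma/\ell)^p\le\ell^s\to0$. With Lemma 5.1(i), this gives

$$\log\Lambda_{f,\mu}(\lambda)=\log c_0(f)-\alpha\log\lambda+\sum_{j=1}^rd_j\lambda^{-j}+\sum_{k=1}^J\kappa_k\frac{(-\lambda)^k}{k!}+O(\ell^s),$$

with coefficients $d_j$ that do not depend on $\lambda$. By (14) and $\ell\ge\ell_n$, the same expansion holds for $\log\hat\Lambda(\lambda)$ with remainder $O_P(\ell^s)$.

In the unknowns $A_0$, $A'$, $A_j$ and $(-1)^k\hat\kappa_k\ell^{-k}/k!$, the system in Algorithm 1 has a fixed confluent Vandermonde matrix. Its nodes are $1$ (twice), $2^j$ and $2^{-k}$, so it is invertible. This proves (i).

(ii) Define $b_k$ from the true cumulants. Then $b_0=1$ and $|b_k|\le C\sigma^k$, and (i) gives $\hat b_k-b_k=O_P(\ell^{s+1})$. Put

$$Y_j=\sum_{k\le J}b_k\eta^{(k)}(W_j)-\eta(X_j),$$

so that $|Y_j|\le C(|U_j|+\sigma)$. Taylor's formula gives, uniformly in $x$,

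$$\mathbb E\eta^{(k)}(x+U)=\sum_{i\le J-k}\eta^{(k+i)}(x)\frac{\mathbb EU^i}{i!}+O(\sigma^{p-k}).$$

The series $\sum b_kt^k$ inverts the moment series of $U$ through order $J$. Hence $\mathbb EY_j=O(\sigma^p)=O(\ell^{s+1})$. Chebyshev's inequality now gives the stated bound. Under the additional conditions, $\ell^{s+1}=o(n^{-1/2})$.

(iii) Use construction (c) with $m=0$. Then $t\asymp\sigma^{p/(p+s)}$ and $\varepsilon\asymp t^s$. The $k$th error cumulants differ by the $k$th cumulant of $\pi_{\varepsilon,t}$, which is $k!\,\varepsilon t^k\{1+O(\varepsilon)\}$.

For the last claim, write $W_j=X_j+V_j+U_j$ with independent $X_j\sim f_0$, $V_j\sim\pi_{\varepsilon,t}$ and $U_j\sim\nu$. The signal is $X_j$ in one model and $X_j+V_j$ in the other, while the data are identical.

If the condition on $\sigma$ fails, then $\varepsilon t\gtrsim n^{-1/2}$ along a subsequence, and $n\varepsilon\to\infty$ there. The two signal averages then differ by $n^{-1}\sum V_j=\varepsilon t\{1+o_P(1)\}$. No statistic can be within $o_P(n^{-1/2})$ of both. ∎
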